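\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}[2]{\mathcal P_{#1}^{(#2)}}

\title{Two-Phase Equilibria of Sequential Auctions with\\
Two Budget-Constrained Bidders and Arbitrary Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sale of any number of identical items, one at a time, to two bidders with additive values, hard budgets and complete information. Huang, Devanur and Malec analyzed the first-price version when values are exponentially larger than budgets. We allow arbitrary values and budgets and either the first-price or the second-price rule, with tie-breaking treated as part of the equilibrium. We construct a subgame perfect equilibrium in which one bidder wins all of her items first and the other pays, in total, at most her value for a single item.

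When the two values are equal we prove two further results. First, consider any pure equilibrium in which the two bids always match and depend only on past winners and prices. Its expected revenue is within the value of one item of the smaller budget, or of the total value if that is lower. Second, we find in closed form the limit of our equilibrium when supply and budgets grow in proportion and the smaller budget binds. The limit is not the competitive (pacing) outcome. When the budgets are close, prices rise linearly, level off and then fall to zero, and the poorer bidder wins most of the items.
\end{abstract}

\section{Introduction}

A bidder who faces the same rival in many auctions has a reason to make that rival spend, because items become cheap once the rival's money is gone. Much of the theory of ad auctions sets this motive aside. It assumes that bidders pace their spending against prices they take as given. We ask what a long sequence of auctions looks like when two bidders act on the motive.

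\citet{HDM} took the first step beyond a few rounds. They consider two agents, $k$ identical items and first-price auctions, and assume that each value exceeds $2^k$ times each budget. In their equilibrium, items are shared roughly in proportion to the budgets, prices decline, and the sale has two phases with one winner in each. Under their assumption an agent never gives up an item to save money. This excludes the usual case in which an item is worth a moderate multiple of its price. They ask what happens for arbitrary values. They also leave the second-price auction open, and suggest that both agents would bid the higher of their two \emph{critical prices}, at which they are indifferent between winning and losing.

We solve the game under this bidding rule for all values and budgets, and obtain an equilibrium of both auction formats. The findings are as follows.
\begin{itemize}
\item For all values the sale still has two phases, and the entire second phase costs its winner at most her value for one item.
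\item For equal values, the seller collects essentially one budget. This holds in a whole class of equilibria, which we call tight.
\item For equal values, our equilibrium has an explicit large-market limit. Neither proportional shares nor declining prices survive in general.
\end{itemize}

\paragraph{The Order of Sale}
One agent buys until the items or her money are nearly gone. The other takes the rest, paying the first agent's leftover for each (Theorem~\ref{thm:main}). Payoffs are unique for almost all budgets and, where unique, monotone in the budgets. When each value exceeds its owner's budget, as in \citet{HDM}, there is a closed form (Proposition~\ref{prop:small}).

\paragraph{Revenue}
A pure equilibrium is \emph{tight} if the two bids always match and depend only on past winners and prices. With a common value $v$, every tight equilibrium has expected revenue between $\min\{B_1,B_2,kv\}$ and that amount plus $v$ (Theorem~\ref{thm:revenue}). So the $k$ auctions raise about as much as one auction of the grand bundle. Market-clearing prices raise $\min\{B_1+B_2,kv\}$, which can be larger by any factor.

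\paragraph{Large Markets}
For a common value, Theorem~\ref{thm:limit} gives the allocation and the cumulative payments up to $O(\log k)$. Suppose, for example, that items are worth $1$ and each budget is $k/2$. The competitive price is then $1$. In the limit of our equilibrium the price climbs from $0$ to $1$ over the first half of the sale, stays at $1$ for a quarter, and is $0$ for the last quarter. One of the two identical agents wins three quarters of the items.

\paragraph{Scope}
Ties are resolved by a rule that is part of the equilibrium, whereas \citet{HDM} toss a fair coin. We do not claim that our equilibrium satisfies their trembling-hand refinement, which selects the \emph{lower} critical price in the first-price auction. Section~\ref{sec:lower} shows that this selection loses its monotonicity once values matter. Finally, when values differ, the loser in our equilibrium may bid above her value even if she gains nothing by it.

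\subsection{Related Work}
\citet{PS} and \citet{BK} analyze two objects sold to budget-constrained bidders under complete information. Critical prices, and the tactic of bidding up the first price to weaken the winner, come from this line of work. \citet{GL} treat two units with private budgets. The closest work is \citet{HDM}. We know of no later solution for an arbitrary number of rounds in which both values and budgets matter.

Without budgets, \citet{GS} solve the two-buyer game and show that prices decline. \citet{NPV} show that this can fail with three buyers. \citet{MKT} find monotone, Pareto efficient equilibria of binary bidding games in which scrip money is paid to the opponent. The observation that the branch chosen in a round is weakly better for both players is familiar from \citet{GS} and \citet{MKT}. Threshold budgets, which we use for the limit, go back to \citet{LLPSU}.

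Pacing models of ad auctions are developed by \citet{BBW} and \citet{CKSS}. \citet{FST} study how far an optimizing bidder can manipulate a learning bidder when both have budgets. \citet{ZL} study bids placed to raise a competitor's price.

\subsection{Techniques and Difficulties}
When values dominate, the budget ratio fixes the allocation and only the prices remain to be found. For general values the allocation depends on all future prices. Payoffs also jump as budgets vary, and a loser often wants to push the winner exactly onto a jump.

Our starting point is that, below the budget limits, the outcome of a round is at least as good for \emph{both} agents as the outcome with the other winner. We can therefore follow the branch in which one fixed agent keeps winning until she is out of money. The equilibrium payoff dominates the payoff at the end of this branch. This confines payoffs to the region above two explicit staircase curves, and it bounds the revenue from above.

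We then show by a joint induction that the payoff lies \emph{on} a staircase. The first winner's payoff thus determines the other's, which lets monotonicity pass from one agent to the other. The deviation that excludes interleaved winners is adapted from \citet{HDM}. We handle the jumps by a recursion on sets of payoffs, in the manner of \citet{APS}.

\paragraph{Organization}
Section~\ref{sec:prelim} defines the game and treats small cases. Section~\ref{sec:general} constructs the outcome and states its properties. Section~\ref{sec:proofs} proves the main theorems from the inductive properties established in Appendix~\ref{app:induction}. Section~\ref{sec:pacing} states the large-market limit, which is proved in Appendix~\ref{app:limit}. Section~\ref{sec:future} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem definition}
There are $k$ identical items, sold one per round. Agent $i\in\{1,2\}$ has value $v_i>0$ per item and budget $B_i\ge0$, and all of this is commonly known. Her payoff is the value of her items plus her unspent money. We write $j$ for the rival of $i$ and $e_1,e_2$ for the unit vectors, and compare vectors coordinatewise. We also write
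\[
B=(B_1,B_2)=(a,b),\qquad c=\min\{a,b\}.
\]

In each round an agent names an amount $p$ between $0$ and her remaining budget. She bids $p$, or $p^-$ (infinitesimally less), or $p^+$ (infinitesimally more). The last is allowed only if $p$ is below her remaining budget. The higher bid wins. The winner pays her own amount under the first-price rule and her rival's amount under the second-price rule. Identical bids are resolved by a rule that may be random and may depend on the history. Following \citet{SZ}, an \emph{equilibrium} consists of such a rule and pure strategies that are subgame perfect given the rule.

\paragraph{Equilibrium refinement}
A first-price winner usually wants to bid no more than she must. A second-price loser usually wants to bid as much as she safely can. Both forces bring the bids together.

\begin{definition}[Tightness]
An equilibrium is \emph{tight} if the strategies and the tie-breaking rule depend only on past winners and prices, and after every history both agents submit the same unmodified bid $p$.
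\end{definition}

Fix a history of a tight equilibrium, with remaining budgets $B$ and common bid $p$. Let $Z^i$ be the expected payoff vector of the subgame if $i$ wins the current item at $p$. The payoff $U$ of the subgame is a convex combination of $Z^1$ and $Z^2$. The deviations to $p^-$ and $p^+$ give
\begin{equation}\label{eq:tight}
U_j\ge Z^i_j,\qquad\text{and}\qquad U_i\ge Z^i_i\ \text{ if }p<B_i .
\end{equation}

\subsection{Warm-up: Few-item cases}
Let $v_1=v_2=1$ and $a\ge b$, and let both agents bid the higher critical price, capped at $b$. A single item goes to agent~1 at $\min\{b,1\}$. With two items there are three cases.
\begin{center}
\begin{tabular}{lll}
\hline
Budgets & Round 1 & Round 2\\
\hline
$b<\frac12\min\{a,1\}$ & 1 wins at $b$ & 1 wins at $b$\\
$\frac12\min\{a,1\}<b<2$ & 2 wins at $p=\min\{b,a/2,1\}$ & 1 wins at $b-p$\\
$b\ge2$ & price $1$ & price $1$\\
\hline
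\end{tabular}
\end{center}
However rich she is, agent~1 concedes an item once $b>1/2$. One free item is then better than two at price $b$.

Now take three items and $a=b=2$. An agent who wins the first item at $1/2$ goes on to win the second at $1$, and her rival wins the third at $1/2$. Both end with payoff $5/2$, so both critical prices are $1/2$. The prices are $\frac12,1,\frac12$, and they add up to one budget.

\section{General Case}\label{sec:general}

\subsection{The High-Price Outcome}
We define a set $E^k(B)$ of payoff vectors for every $B\neq(0,0)$. Let $E^0(B)=\{B\}$. For $k\ge1$ and $0\le p\le c$, let
\[
\cZ^i(p)=v_ie_i+E^{k-1}(B-pe_i)
\]
be the payoffs available if $i$ wins the first item at $p$. Note that $B-pe_i\ne(0,0)$.

\begin{definition}[High-Price Payoffs]
For $k\ge 1$, a vector $U$ belongs to $E^k(B)$ if one of the following holds for some $i$.
\begin{description}
\item[Agent $i$ buys at $p\in{[0,c]}$.] We have $U\in\cZ^i(p)$ and $U\ge Z$ for some $Z\in\cZ^j(p)$. If $p<c$, there is also a \emph{witness} $Z'\in\cZ^j(p)$ with $U_i\le Z'_i$.
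\item[Agent $j$ sweeps.] We have $kB_i\le\min\{B_j,v_j\}$ and $U_j=B_j+k(v_j-B_i)$. Either $U_i=B_i$, or $kB_i=v_j$ and $B_i\le U_i\le v_i$. The price of a sweep is $B_i=c$.
\end{description}
\end{definition}

In a purchase the loser is content to lose. The witness says that the price has been pushed up to the winner's critical price. In a sweep, $j$ wins every item at the price $B_i$. If $kB_i=v_j$, she is equally happy to let $i$ have one item and take the rest for free. The last clause allows a lottery between these two plays.

\begin{definition}[Leader]
A payoff $U\in E^k(B)$ is \emph{led by $i$} if $k=0$; or $j$ sweeps and $B_i<v_i$; or $i$ buys at some $p$ and $U-v_ie_i\in E^{k-1}(B-pe_i)$ is led by $i$.
\end{definition}

So the leader buys some number $x$ of items and is left with an amount $\ell$. Her rival sweeps the other $m=k-x$ items, if there are any.

\subsection{Properties of the High-Price Equilibrium}

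\begin{theorem}\label{thm:main}
Let $k\ge1$, $v_1,v_2>0$ and $B\ne(0,0)$. Under either payment rule:
\begin{enumerate}
\item $E^k(B)$ is nonempty. It is a single point for almost every $B$, and whenever $B_1\ge v_1$ and $B_2\ge v_2$. Where it is a single point, each payoff is non-decreasing in the agent's own budget and non-increasing in her rival's.
\item Every $U\in E^k(B)$ is the payoff of a tight equilibrium with the following play. One agent $i$ wins the first $x$ items. If $m=k-x\ge1$, her leftover $\ell$ satisfies $\ell<v_i$ and $m\ell\le v_j$, and $j$ wins the rest at $\ell$ each. If $m\ell=v_j$, then with some probability $i$ instead wins one more item at $\ell$ and $j$ gets the rest for free.
\item Suppose that $B_1<kv_2$ and $B_2<kv_1$, or that $v_1=v_2>c/k$. Then $m\ge1$, the revenue lies in $[B_i,B_i+v_j]$, and $B_i/v_i\le B_j/v_j+2$.
\end{enumerate}
\end{theorem}

The next theorem does not depend on which price is selected in each round.

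\begin{theorem}\label{thm:revenue}
Let $P_1,P_2$ be the total payments in any tight equilibrium, under either payment rule. Then
\[
\mathbb E\left[\frac{P_1}{v_1}+\frac{P_2}{v_2}\right]\le\min\left\{\frac{B_1}{v_1},\frac{B_2}{v_2}\right\}+1 .
\]
If $v_1=v_2=v$, then $\min\{c,kv\}\le\mathbb E[P_1+P_2]\le\min\{c+v,kv\}$. If also $c<kv$, then $\mathbb E[\min\{P_1,P_2\}]\le2v$.
\end{theorem}

\begin{proposition}\label{prop:small}
Suppose that $B_1<v_1$, $B_2<v_2$ and $\frac{k_1}{k_2+1}<\frac{B_1}{B_2}\le\frac{k_1+1}{k_2+1}$ for integers $k_1,k_2\ge0$ with sum $k$. Let $\pi=B_2/(k_2+1)$. Then $E^k(B)$ is a single point. It is attained when agent~1 wins the first $k_1$ items at $\pi$ each and agent~2 wins the rest at $B_1-k_1\pi$ each.
\end{proposition}

With its mirror image, the proposition covers all but finitely many budget ratios. Theorem~\ref{thm:main} rests on four properties, each of which is also asserted with the agents exchanged.

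\begin{description}
\item[$\cP1k$ (Two phases)] Every $U\in E^k(B)$ is led by one of the agents.
\item[$\cP2k$ (Monotonicity)] Let $a\le a'$, $b\ge b'$, $U\in E^k(a,b)$ and $U'\in E^k(a',b')$.
\begin{itemize}
\item If $a<a'$, then $U_1\le U_1'$, with equality only if $U_1\in\{v_1,2v_1,\dots,kv_1\}$.
\item If $a=a'$ and $U_1>U_1'$, then both lie in one \emph{gap} $I_h=[a+(h-1)v_1,\,hv_1]$ with $1\le h\le k$. If moreover $b'<b$, then $h=1$.
\end{itemize}
\item[$\cP3k$ (Shape)] If $a\ge v_1$ or $b\ge v_2$, then $E^k(B)$ is convex. Otherwise it has at most one point, or it is a \emph{split pair}
\[
\bigl\{\,(hv_1,\ b+(k-h)v_2),\ \ (a+(h-1)v_1,\ (k-h+1)v_2)\,\bigr\},\qquad 1\le h\le k .
\]
\item[$\cP4k$ (Existence)] $E^k(B)$ is nonempty.
\end{description}

\paragraph{Dependencies}
All four are trivial for $k=0$. For $k\ge 1$ we prove them in the order listed. Each proof uses the preceding properties for $k$ items and the properties for fewer items.

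\subsection{Higher vs.\ lower critical price}\label{sec:lower}
The induction of \citet{HDM} needs each payoff to be non-increasing in the rival's budget. With the lower critical price this fails for general values. Let $v_1=1$ and $v_2=3/4$, and let $a$ be too large to bind. Write $f_k(b)$ and $h_k(b)$ for the two agents' payoffs minus their budgets under that selection.

With two items and $\frac34\le b\le\frac54$, the critical prices are $\frac b2+\frac18$ and $\frac34$. Hence $f_2=\frac98-\frac b2$ and $h_2=\frac58-\frac b2$. For $b\ge\frac54$ we have $f_2=\frac12$ and $h_2=0$. With three items and $b=\frac74$, the critical prices are therefore $\frac56$ and $1$, and $f_3=\frac23$. But $f_3=\frac34$ for large $b$, so agent~1 does better against a richer rival.

\section{Proofs of the Main Theorems}\label{sec:proofs}

\subsection{Revenue of Tight Equilibria}

\begin{proof}[Proof of Theorem~\ref{thm:revenue}]
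\emph{Upper bounds.} Fix $i$. We show by induction on $k$ that in every subgame
\[
U_1/v_1+U_2/v_2\ \ge\ k-1+B_j/v_j .
\]
The left side is always at least $k$, which settles the case $B_j=0$. The case $k=0$ is clear. If $p<B_i$, then $U\ge Z^i$ by \eqref{eq:tight}. On that branch $i$ has one more item and $B_j$ is unchanged, so induction applies. If $p=B_i$, then after $i$ wins, $j$ can take every remaining item by bidding $0^+$. So $U_j\ge Z^i_j\ge B_j+(k-1)v_j$.

The left side equals $k+\sum_h(B_h-\mathbb E P_h)/v_h$, which gives the first claim. Now let $v_1=v_2=v$. The expected revenue is at most $c+v$. It is also at most $kv$, since each agent can keep her budget.

\emph{Lower bound.} We again use induction on $k$. Call a history with $t$ items left \emph{rich} if both budgets are at least $tv$. Once the lower bound is known for $t$ items, each agent's payoff at such a history is exactly her budget.

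Suppose $i$ wins the first item with positive probability. Since $U$ is an average of $Z^i$ and $Z^j$, \eqref{eq:tight} gives
\begin{equation}\label{eq:branch}
Z^i_i\ge Z^j_i,\qquad\text{and}\qquad Z^i_j\ge Z^j_j\ge B_j+v-p\ \text{ if }p<B_j .
\end{equation}
The expected revenue on this branch is at least $p+\min\{c',(k-1)v\}$, where $c'\ge c-p$ is the new smaller budget. This is at least $\min\{c,kv\}$ unless $p<\min\{c,v\}$ and the next history is rich. In that case $Z^i_j=B_j$, contradicting \eqref{eq:branch}.

\emph{The smaller payment.} Suppose that, from a history with $t+1\ge2$ items and budgets $B$, agent $i$ wins at $p$ with positive probability and the result is rich. Then $Z^i_i=B_i+v-p$ and $Z^i_j=B_j\ge v$. As $Z^j_i\ge B_i$, \eqref{eq:branch} forces $p=v$ and $Z^j_i=B_i$. Thus $B_i\ge(t+1)v$. If $B_j<(t+1)v$, then after $j$ wins at $v$, agent $i$ could always bid a fixed amount strictly between $(B_j-v)/t$ and $v$. She would win some item at a profit, contradicting $Z^j_i=B_i$. So the earlier history is rich too.

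Hence if $c<kv$, the history before the last round is not rich. Some agent has then paid more than $c-v$. Subtracting this from the bound $c+v$ proves the last claim.
\end{proof}

\subsection{The Two Staircases}
For $0\le y<kv_i$ write $y=(k-m)v_i+r$, with $m\ge1$ an integer and $0\le r<v_i$. Define
\[
g^k_j(y)=mv_j-\min\{mr,v_j\},
\]
and let $g^k_j(y)=0$ for $y\ge kv_i$. This function is non-negative and non-increasing. It satisfies $g^k_j(y+v_i)=g^{k-1}_j(y)$ and $g^k_j(y)\ge(k-1-y/v_i)v_j$. Directly from the definitions,
\begin{equation}\label{eq:led}
U_j=B_j+g^k_j(U_i)\qquad\text{if $U$ is led by $i$.}
\end{equation}

\begin{lemma}\label{lem:basic}
Let $k\ge1$ and $U\in E^k(B)$.
\begin{enumerate}
\item[(a)] If $kB_i<\min\{B_j,v_j\}$, then $E^k(B)$ contains only the sweep by $j$. Hence, if $B_i=c$, the only element of $\cZ^i(c)$ gives $v_i$ to $i$ and $B_j+(k-1)v_j$ to $j$.
\item[(b)] If $j$ sweeps and $B_i\ge v_i$, then $j$ also buys at $c$.
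\item[(c)] If $U$ arises at price $p$, then some $Z\in\cZ^j(p)$ has $Z_i\le U_i$. Unless $j$ sweeps, some $Z\in\cZ^i(p)$ has $Z_i\le U_i$ as well, and so $U_i\ge v_i$.
\item[(d)] $U_j\ge B_j+g^k_j(U_i)$ for both $i$. In particular $U\ge B$.
\item[(e)] $U\ge(xv_1,(k-x)v_2)$ for some integer $x\in[0,k]$. The correspondence $E^k$ is locally bounded and has a closed graph on $B\ne(0,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$. Clearly $0\le U_j\le B_j+kv_j$. Let $S$ be the sweep payoff with $S_i=B_i$.

(a) For $p\le B_i$ we have $\cZ^j(p)=\{S+(B_i-p)e_j\}$. This gives $j$ more than $B_j+(k-1)v_j$, hence more than any element of $\cZ^i(p)$. So $i$ cannot buy, and $j$ has no witness and can buy only at $c$. Agent $i$ cannot sweep. The second sentence is the case of a zero budget.

(b) We have $U=S\in\cZ^j(c)$, and $S$ dominates the element of $\cZ^i(c)$.

(c) This is immediate for a purchase. For a sweep, use the two vectors in the proof of (b).

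(d) A purchase dominates some $Z\in\cZ^i(p)$, and
\[
Z_j\ge B_j+g^{k-1}_j(Z_i-v_i)=B_j+g^k_j(Z_i)\ge B_j+g^k_j(U_i).
\]
By (b), a sweep that is not a purchase has a leader, and \eqref{eq:led} is one of the two inequalities. The other holds because the sweeper's payoff is at least $k$ times her value.

(e) The first claim is inherited by purchases and holds for sweeps. The defining conditions are closed, and prices and continuation payoffs have convergent subsequences.
\end{proof}

\subsection{Subgame Perfection}
Here we use $\cP1k$--$\cP4k$.

\begin{lemma}\label{lem:worse}
Let $a\le a'$ and $b\ge b'$, with both budget pairs nonzero. For every $U'\in E^k(a',b')$ there is $U\in E^k(a,b)$ with $U_1\le U_1'$. The same holds with the agents exchanged.
\end{lemma}

\begin{proof}
If $a=0$, then $U_1=0$. Otherwise take a limit point of elements of $E^k(a-\epsilon,b)$ as $\epsilon\downarrow0$, and apply $\cP2k$.
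\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) Existence is $\cP4k$. If $a\ge v_1$, no gap contains two points, so $U_1$ is unique. For fixed $b$, the sets of values of $U_1$ are ordered by $a$, so only countably many have more than one point. The same holds for agent~2. Monotonicity is Lemma~\ref{lem:worse}.

(2) We use induction on $k$. By $\cP1k$, $U$ has a leader. Let both agents bid the price $p$ of the first step. If $i$ buys, the tie goes to $i$, and the two possible winners at $p$ lead to the payoffs $U$ and $Z$ of the definition. If $j$ sweeps, they lead to $S$ and to the element of $\cZ^i(c)$. The tie then goes to $j$, or is randomized to give $U$ when $j$ is indifferent. In both cases no agent gains by losing at $p$. No agent gains by winning at $p$ either, except possibly one who is already bidding her whole budget.

Every other result is followed by an element of $E^{k-1}$, chosen by Lemma~\ref{lem:worse}. After a price above $p$, it is no better for the winner than her winning at $p$. After a price below $p$, it is no better for the loser than her losing at $p$. A unilateral deviation makes the deviator win at a price of at least $p$ or lose at a price of at most $p$. So no deviation is profitable under either rule.

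The budget pair $(0,0)$ can arise only if an agent wastes all her money against a rival who has none. Both then bid $0$ and ties go to agent~1. Such a deviation cannot pay. The play is as stated, by the definition of a leader.

(3) Suppose $x=k$. Then $j$ ends with payoff $B_j$. Each purchase dominates a branch in which $j$ wins, so every price is at least $v_j$, and $B_i\ge kv_j$. If the values are equal, $U_i\ge B_i$ then forces $U=B$, and Lemma~\ref{lem:basic}(d) gives $B_j\ge kv_j$ too. Either hypothesis thus implies $m\ge1$. The revenue is $B_i+(m-1)\ell$ or $B_i$. Finally, $U_j\le B_j+mv_j$ gives
\[
(x+1)v_i\ge U_i\ge B_i+g^k_i(U_j)\ge B_i+(x-1-B_j/v_j)v_i .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Let $\ell=B_1-k_1\pi\in(0,\pi]$, and let $U$ be the stated payoff. If $k_1=0$ or $k_2=0$, it is a sweep. Otherwise induction gives $U\in\cZ^1(\pi)$ and $U-(\pi-\ell)e_2\in\cZ^2(\pi)$, so agent~1 buys at $\pi$. Both leftovers lie strictly between zero and the agent's value. Hence $U$ is not in a split pair, and $\cP3k$ gives uniqueness.
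\end{proof}

\section{Comparison with the pacing equilibrium}\label{sec:pacing}

Let $v_1=v_2=1$, $B_1=\alpha k$ and $B_2=\beta k$, where $\alpha\ge\beta$ and $0<\beta<1$. Define
\[
\xi=\begin{cases}
\dfrac{\beta}{\alpha+\beta}&\text{if }\beta\le\dfrac{\alpha(1-\alpha)}{1+\alpha},\\[2ex]
\dfrac{1+\beta-\sqrt{(\alpha-\beta)(2-\alpha-\beta)}}{2}&\text{if }\beta>\dfrac{\alpha(1-\alpha)}{1+\alpha}\text{ and }\alpha<1,\\[2ex]
\beta&\text{if }\alpha\ge1,
\end{cases}
\]
and
\[
\Pi(s)=\min\left\{1,\ \frac{\alpha}{1-\xi},\ \frac{1+\alpha-2\xi+s}{2(1-\xi)}\right\}.
\]

\begin{theorem}\label{thm:limit}
With these values and budgets, fix $\alpha,\beta$ and let $k\to\infty$. In any equilibrium from Theorem~\ref{thm:main}, agent~2 leads (if $\alpha=\beta$, name the agents so that she does). She wins the first $x=\xi k+O(\log k)$ items. Uniformly in $n\le x$, the first $n$ prices add up to
\[
k\int_0^{n/k}\Pi(s)\,ds+O(\log k).
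\]
The last $k-x$ prices add up to at most $1$.
\end{theorem}

In the pacing equilibrium \citep{CKSS} of this market, every item sells at $\min\{1,\alpha+\beta\}$. If $\alpha+\beta\le1$, agent~2 gets the share $\beta/(\alpha+\beta)$. The two outcomes differ in three ways.
\begin{enumerate}
\item Revenue per item tends to $\beta$ rather than $\min\{1,\alpha+\beta\}$. Equal budgets with $\beta\le1/2$ lose half of the revenue, and unequal budgets can lose almost all of it.
\item In the first case of the formula for $\xi$, the allocation is competitive. The poorer agent pays the competitive price, and the richer one pays nothing in the limit.
\item In the second case the price starts below its plateau and rises linearly, and the poorer agent gets more than the proportional share. With equal budgets the price starts at zero and the leader's share is $(1+\beta)/2$. Intuitively, each agent would rather be the one who is left with money.
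\end{enumerate}

\section{Conclusion and future directions}\label{sec:future}
Of the three properties found by \citet{HDM}, the two-phase order of sale is the one that our equilibrium retains for all values. It is costly for the seller, who receives almost nothing in the second phase. Several questions remain.
\begin{itemize}
\item With three or more agents and a common value, does some agent still pay almost nothing? Our argument uses that each round has only two branches.
\item What is the large-market limit when the values differ?
\item Do tight equilibria exist when the items differ? The upper bound in Theorem~\ref{thm:revenue} makes little use of identical items, but our existence proof relies on the staircases.
\end{itemize}

\appendix

\section{Joint Induction}\label{app:induction}

We write $X$ for elements of $\cZ^1$ and $Y$ for elements of $\cZ^2$. If $c=0$, then $E^k(B)$ is a single sweep by Lemma~\ref{lem:basic}(a). So we may assume $c>0$ when proving $\cP1k$, $\cP3k$ and $\cP4k$.

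\subsection{Two-Phase Winner Sequence}

\begin{lemma}\label{lem:stair}
Let $U\in E^k(B)$ have $U_i=(k-m)v_i+r$ and $U_j=B_j+m(v_j-r)$, where $1\le m\le k$, $0<r<v_i$ and $mr\le v_j$. Then $U$ is led by $i$. If $U$ is a purchase at $p$, then $p\ge r$.
\end{lemma}

\begin{proof}
We use induction on $k$. Agent $i$ does not sweep, since $U_i<kv_i$. A sweep by $j$ that is not a purchase is led by $i$. So let $U$ be a purchase at $p$. Then $U_i\ge v_i$, so $m<k$.

Some $Z\in\cZ^i(p)$ has $Z\le U$, and $Z_j\ge B_j+g^k_j(Z_i)$. We have $U_j=B_j+g^k_j(U_i)$, and $g^k_j(y)>g^k_j(U_i)$ for all $y<U_i$. Hence $Z=U$. If the buyer is $j$, then $U$ lies in both $\cZ^i(p)$ and $\cZ^j(p)$, so $i$ buys as well. By induction $U-v_ie_i$ is led by $i$, and therefore so is $U$.

Some $Z\in\cZ^j(p)$ also has $Z\le U$. By Lemma~\ref{lem:basic}(d),
\[
U_j\ge v_j+B_j-p+g^{k-1}_j(U_i)=U_j+r-p .\qedhere
\]
\end{proof}

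\begin{proof}[Proof of $\cP1k$]
By Lemma~\ref{lem:basic}(b) and symmetry, we may assume that agent~1 buys at $p$. Then $p>0$. Otherwise the witness would give two elements of $E^{k-1}(B)$ whose first coordinates differ by at least $v_1$, while a gap has length $v_1-a$.

If $U-v_1e_1$ is led by agent~1, we are done. Otherwise it is led by agent~2. She buys $x$ items at prices $q_1,\dots,q_x$ and has $\ell$ left, and agent~1 sweeps the other $m=k-1-x\ge0$. Thus
\begin{equation}\label{eq:inter}
a-p+v_1+m(v_1-\ell)=U_1\ge a+g^k_1(U_2).
\end{equation}
If $m\ell=v_1$, then $g_1^k(U_2)=mv_1$, and \eqref{eq:inter} gives $p\le0$. So there is no lottery, and $U_2=xv_2+\ell$. Also $x\ge1$: if $m=0$, this holds because $k\ge2$, and if $m\ge1$, because $U_2\ge v_2>\ell$.

\emph{Step 1: $p\le\min\{\ell,v_2,q_1,\dots,q_x\}$.} If $\ell<v_2$, then $g^k_1(U_2)\ge(m+1)(v_1-\ell)$, so \eqref{eq:inter} gives $p\le\ell$. If $m\ge1$, then $\ell<v_2$ does hold, and Lemma~\ref{lem:stair} gives $q_n\ge\ell$ for all $n$.

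Now let $m=0$. Then $p\le v_1$ by \eqref{eq:inter}. Each purchase of agent~2 dominates a branch in which agent~1 wins, so $q_n\ge v_1$. From $U_2\ge b$ we get $v_2\ge v_1\ge p$. This also gives $p\le\ell$ when $\ell\ge v_2$.

\emph{Step 2: if $Y\in\cZ^2(p)$ and $Y\le U$, then $Y_2=U_2$ and $q_1=p$.} Start from $Y$, where agent~2 has won one item at $p$, and descend using Lemma~\ref{lem:basic}(c). If the current price is below $p$, let her win. Otherwise let agent~1 win. Stop when agent~1 wins or agent~2 holds $x+1$ items. Until then her budget is at least $b-xp\ge\ell\ge p$, so a price below $p$ is not that of a sweep by agent~1. Her total payoff therefore never increases during the descent.

If she reaches $x+1$ items, then
\[
Y_2\ge b+(x+1)(v_2-p)\ge U_2+\sum_{n=1}^x(q_n-p).
\]
Otherwise agent~1 wins when agent~2 holds $n\in[1,x]$ items. Then $k-1-n$ items remain, agent~1 has at most $a-p$, and agent~2 has at least $b-np$. Compare this with the same stage in the play of $U$. There the budgets are $a-p$ and $b_n=b-q_1-\dots-q_n$, and agent~2 has continuation payoff $w=(x-n)v_2+\ell$.

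If $m=0$, then $w>(k-1-n)v_2$. If $m\ge1$, then $0<\ell<v_2$ and $\ell\le b_n$. In both cases $w$ is not one of the multiples listed in $\cP2{k-1-n}$, and it can lie in a gap only as the left endpoint. So the descent ends with a continuation payoff of at least $w$, and more than $w$ if $q_1>p$.

In all cases $Y_2\ge U_2$, strictly if $q_1>p$. This proves Step 2, and such a $Y$ exists because agent~1 buys.

\emph{Step 3.} If $m\ge1$, then $p\le\ell\le q_1=p$. Now \eqref{eq:inter} gives $U_1=a+(m+1)(v_1-\ell)$ and $(m+1)\ell\le v_1$. By Lemma~\ref{lem:stair}, $U$ is led by agent~2.

If $m=0$, then $p=q_1=v_1$, $U_1=a$ and $b\ge kp$. Since $Y_1\ge a$, we get $Y=U$, so agent~2 also buys at $p$. Repeat the whole argument with the agents exchanged. Either it finds a leader, or it gives $p=v_2$, $U_2=b$ and $a\ge kp$. In the latter case both values equal $p$, both budgets are at least $kp$, and $U=B$. An immediate induction shows that this payoff is led by either agent, buying every item at $p$.
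\end{proof}

\subsection{Monotonicity}

\begin{proof}[Proof of $\cP2k$]
Represent $U$ by the first step of a play with a leader, at price $p$. Let $U'$ arise at price $p'$. Primed objects refer to the budgets $(a',b')$. In each case we assume that no earlier case applies.

\emph{Case 1: agent 2 sweeps in $U$.} If $U_1=a$, use $U_1'\ge a'$. Otherwise $ka=v_2$ and $U_1\in I_1$, which suffices if $a=a'$. If $a<a'$, agent~2 cannot sweep in $U'$, so $U_1'\ge v_1\ge U_1$.

\emph{Case 2: agent 1 buys or sweeps in $U$, and $p=a$.} Then $U_1=v_1$. We are done if $a=a'$, or if agent~2 does not sweep in $U'$. Otherwise $ka<ka'\le\min\{b,v_2\}$, and Lemma~\ref{lem:basic}(a) gives $U_1=a<a'\le U'_1$.

\emph{Case 3: $p'\ge p$, and $U_1\le Y_1$ for some $Y\in\cZ^2(p)$.} By Lemma~\ref{lem:basic}(c), some $Y'$ at price $p'$ has $Y_1'\le U_1'$. Apply $\cP2{k-1}$ to the budgets $(a,b-p)$ and $(a',b'-p')$. If $U_1'\le U_1$, both numbers lie between $Y_1'$ and $Y_1$, so the conclusion carries over.

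\emph{Case 4: agent 1 buys or sweeps in $U$.} Then $U_1=X_1$ for some $X\in\cZ^1(p)$, and $p<a$. If $p'>p$, then $p<c$, so there is a witness and Case~3 applies. Hence $p'\le p<a'$. Agent~2 therefore does not sweep in $U'$, and some $X'$ at price $p'$ has $X_1'\le U_1'$. If $a-p<a'-p'$, the first part of $\cP2{k-1}$ finishes the case.

Otherwise $a=a'$ and $p=p'$. As Case~3 fails, $p=c=b$, and so $b'=b$. Lemma~\ref{lem:basic}(a) and (c) give $U_1'\ge a+(k-1)v_1$. If $U_1>U_1'$, then $X_1>X_1'$, and $\cP2{k-1}$ gives $U_1\le kv_1$. So both numbers lie in $I_k$.

\emph{Case 5: agent 2 buys and leads in $U$.} As Case~3 fails with $Y=U$, we have $p'<p\le a'$. We show that $U_1'\ge U_1+a'-a$. If $p'=b'$, then $U_1'\ge a'+(k-1)v_1$, while $U_1\le a+(k-1)v_1$.

Otherwise $U'$ is a purchase at a price below both budgets. So some $X'$ at price $p'$ has $U_2'\le X_2'$, namely $U'$ itself or the witness. Take $X\in\cZ^1(p)$ with $X\le U$. Since $a'-p'>a-p$ and $b'\le b$, property $\cP2{k-1}$ for agent~2 gives $X_2'\le\max\{X_2,v_2\}\le U_2$. Thus $U_2'\le U_2$. By Lemma~\ref{lem:basic}(d) and \eqref{eq:led},
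\[
U_1'\ge a'+g^k_1(U_2')\ge a'+g^k_1(U_2)=U_1+a'-a .\qedhere
\]
\end{proof}

\subsection{Shape of the Payoff Set}

\begin{proof}[Proof of $\cP3k$]
By $\cP2k$, the coordinate $U_i$ can vary over $E^k(B)$ only if $B_i<v_i$, and then only within one gap. This settles the case $a\ge v_1$, $b\ge v_2$.

Suppose $a<v_1$ and $b<v_2$. No lottery occurs, since a lottery needs a sweeper whose budget is at least her value. So an agent's payoff determines her number of items, and it is never interior to a gap. If $U_1>U_1'$, these numbers are the endpoints of a gap $I_h$, and agent~1 has $h$ and $h-1$ items. Then $U_2<U_2'$ are the endpoints of a gap of agent~2. We have a split pair, and there is no room for a third point.

By symmetry it remains to treat $a<v_1$ and $b\ge v_2$. Now $U_2$ is constant. Let $U_1>U_1'$ lie in $I_h$. If $h=1$, agent~2 sweeps in $U'$, and Lemma~\ref{lem:basic}(a) forces $ka=v_2$. The lotteries then fill $I_1$.

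Let $h\ge2$, so that agent~2 sweeps in neither payoff. By Lemma~\ref{lem:basic}(b), $U'$ is a purchase at some $p'$, with $X',Y'\le U'$. If agent~2 led $U$, there would be no lottery, and agent~1 would have to sweep $h$ items with $U_1=hv_1$. Then $U_2<(k-h+1)v_2\le b+g^k_2(U_1)$, which is impossible. So agent~1 buys in $U$, at some $p$.

If $p'<p$, then $\cP2{k-1}$ gives $X_1'\ge U_1$, which is false. If $p'>p$, there is a witness $Y$ with $Y_1\ge U_1>Y_1'$. Then $\cP2{k-1}$ gives $Y_1\le v_1$, which is also false. So $p'=p$. By induction $\cZ^1(p)$ is convex with a constant second coordinate, and it contains $U$ and $X'$. It therefore contains every point between $U'$ and $U$. Such a point dominates $Y'$, and a witness for $U$ is a witness for it. So it belongs to $E^k(B)$.
\end{proof}

\subsection{Existence}

\begin{proof}[Proof of $\cP4k$]
Consider the triples $(p,X,Y)$ with $p\in[0,c]$ and with $X,Y$ in the convex hulls of $\cZ^1(p),\cZ^2(p)$. They form a compact set with nonempty convex fibers over $[0,c]$, so the set is connected. The function
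\[
\Delta=\max\{X_1-Y_1,\ Y_2-X_2\}
\]
is positive at $p=0$ when $X$ and $Y$ have the same continuation. So it is positive everywhere, or it has a zero.

Suppose it is positive everywhere, and say $b=c$. Take $X\in\cZ^1(c)$ and $Y=(a+(k-1)v_1,v_2)\in\cZ^2(c)$. If one dominates the other, it is a purchase at $c$. Otherwise $X_1>Y_1$ and $X_2<v_2$. Then $k=1$, or agent~1 sweeps in the continuation of $X$. Either way $kb\le a$ and $X_1=a+k(v_1-b)$. Now $X_1>Y_1$ gives $kb<v_1$, so agent~1 can sweep.

Suppose $\Delta$ has a zero, say with $X_1=Y_1$ and $X_2\ge Y_2$. If $X\in\cZ^1(p)$ and $Y\in\cZ^2(p)$, agent~1 buys. If $X\notin\cZ^1(p)$, then by $\cP3{k-1}$ it lies strictly between two elements
\[
X^+=(hv_1,\ b+(k-h)v_2),\qquad X^-=(a-p+(h-1)v_1,\ (k-h+1)v_2).
\]
If $Y\notin\cZ^2(p)$, it lies strictly between two elements
\[
Y^+=(hv_1,\ b-p+(k-h)v_2),\qquad Y^-=(a+(h-1)v_1,\ (k-h+1)v_2).
\]
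In either case $(h-1)v_1<X_1=Y_1<hv_1$, so $h$ is the same if both occur. An intermediate point has second coordinate below $(k-h+1)v_2$. By Lemma~\ref{lem:basic}(e), an element of $\cZ^1(p)$ or $\cZ^2(p)$ with first coordinate below $hv_1$ has second coordinate at least $(k-h+1)v_2$.

Hence if $X$ is intermediate, so is $Y$. Then $X^+$ is a purchase, with $Z=Z'=Y^+$. If only $Y$ is intermediate, then $X\ge Y^-$, and $X$ is a purchase with witness $Y^+$.
\end{proof}

\section{The Large-Market Limit}\label{app:limit}

Throughout, $v_1=v_2=1$. Lemma~\ref{lem:basic}(d) gives
\begin{equation}\label{eq:sum}
U_1+U_2\ge k-1+\max\{a,b\}.
\end{equation}
If $b<k$ and agent~1 leads, then $U_1\le k$ by Theorem~\ref{thm:main}(3), and \eqref{eq:led} gives $U_1+U_2\le k+b$. So agent~2 leads whenever $b<k$ and $a>b+1$. If $a=b$, the set $E^k(B)$ is symmetric, and $\cP2k$ gives $|U_1-U_2|\le1$.

\subsection{An Approximate Threshold Budget}
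We estimate the budget that agent~2 needs to win $y$ of $y+m$ items. For real $y\ge0$, $m>0$ and $a\ge0$, let $\bar p=\min\{1,a/m\}$ and
\[
T(y,m,a)=\min_{0\le p\le\bar p}f(p),\qquad f(p)=py+(1-p)(a-mp).
\]
The minimizer $\rho(y,m,a)$ is the point of $[0,\bar p]$ nearest to $(a+m-y)/(2m)$. Since $T(0,m,a)=0$, the envelope theorem gives
\begin{equation}\label{eq:int}
T(y,m,a)=\int_0^y\rho(z,m,a)\,dz .
\end{equation}
So $T$ is non-decreasing in $a$. It is homogeneous of degree one and at most $\min\{a,y\}$. Explicitly,
\begin{equation}\label{eq:cases}
T(y,m,a)=\begin{cases}
ay/m&\text{if }y\le m-a,\\
y&\text{if }y\le a-m,\\
a&\text{if }y\ge a+m,\\
a-(a+m-y)^2/(4m)&\text{otherwise.}
\end{cases}
\end{equation}
In each case, the derivative in $y$ with $y+m$ held fixed lies in $[\rho,\rho(2-\rho)]\subseteq[0,1]$.

\begin{lemma}\label{lem:step}
Let $y\ge1$, $m\ge2$ and $q=T(y,m,a)-T(y-1,m,a)$. Then $T(y,m-1,a-q)\ge T(y,m,a)-1/m$.
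\end{lemma}

\begin{proof}
Let $\rho=\rho(y,m,a)$ and $\rho'=\rho(y,m-1,a-q)$. By \eqref{eq:int}, $\rho\le q\le\min\{\bar p,\rho+\frac1{2m}\}$. Expanding the definition gives
\[
T(y,m-1,a-q)=f(\rho')+(1-\rho')(\rho'-q).
\]
If $\rho<\bar p$, then $\rho$ minimizes $f$ on $[0,\infty)$. If $\rho=\bar p$, then $q=\bar p$ and $\min\{1,\frac{a-q}{m-1}\}=\bar p$, so $\rho'\le\bar p$. Either way $f(\rho')\ge f(\rho)+md^2$, where $d=|\rho'-\rho|$. So $T$ falls by at most $d+\frac1{2m}-md^2\le\frac3{4m}$.
\end{proof}

Let $H_m=1+\frac12+\dots+\frac1m$. In the next two lemmas $y,m\ge0$ are integers, $k=y+m$ and $U\in E^k(a,b)$. Both proofs are by induction on $k$.

\begin{lemma}\label{lem:upper}
If $m\ge1$ and $b\le T(y,m,a)-H_m$, then $U_2\le y+1$.
\end{lemma}

\begin{proof}
We have $b\le y-1$ and $a\ge b+H_m$. The revenue is at least $b$ by Theorem~\ref{thm:revenue}, and $U_1\ge a$. So $U_2\le k$, which settles $m=1$.

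If $m\ge2$, then $a>b+1$ and agent~2 leads. If agent~1 sweeps, or agent~2 buys at $b$, then $U_2\le1$. Otherwise agent~2 buys at some $p<c$. Take $q$ from Lemma~\ref{lem:step}. If $p\ge q$, then $b-p\le T(y-1,m,a)-H_m$, and induction applies to $U-e_2$. If $p<q$, then $b\le T(y,m-1,a-p)-H_{m-1}$, and induction applies to the continuation of the witness.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $0<p\le1$. If $a\ge mp$ and $py+(1-p)(a-mp)\le b\le a+p$, then $U_2\ge y-2$.
\end{lemma}

\begin{proof}
We may assume $y\ge1$, so $b\ge p$. First suppose $a\le b$. The hypothesis gives $y\le1+a+(1-p)m$, and hence $y\le(k+b+1)/2$. By Lemma~\ref{lem:worse}, $U_2\ge V_2$ for some $V\in E^k(b,b)$. By \eqref{eq:sum} and $|V_1-V_2|\le1$, we have $V_2\ge(k+b)/2-1\ge y-2$.

Now suppose $a>b$. If $m=0$, the hypothesis gives $y\le b\le U_2$. Otherwise compare the price of $U$ with $p$, and use Lemmas~\ref{lem:basic}(c) and~\ref{lem:worse}. If the price is below $p$, then $U_2\ge1+V_2$ for some $V\in E^{k-1}(a,b-p)$. If not, $U_2\ge V_2$ for some $V\in E^{k-1}(a-p,b)$. The hypothesis holds for $(y-1,m)$ in the first case and for $(y,m-1)$ in the second.
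\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}
For large $k$ agent~2 leads, as shown above. Let her buy $x$ items, and put $m=k-x$. Agent~1 can gain $\Omega(k)$ by bidding a fixed amount in $(\beta,1)$ for as long as she can afford it. Her equilibrium gain is at most $m$, so $m=\Omega(k)$.

After $n\le x$ rounds, let agent~2 have budget $b_n\le a$, and put $y=x-n$. Her continuation payoff lies in $[y,y+1]$. Lemma~\ref{lem:lower} with $p=\rho(y+4,m-4,a)$ gives $b_n\le T(y+4,m-4,a)$; if this $p$ is zero, the bound is just $b_n\le a$. For $y\ge2$, Lemma~\ref{lem:upper} gives $b_n>T(y-2,m+2,a)-H_k$. For $y<2$ we have $T(y,m,a)<2$. With the derivative bound after \eqref{eq:cases}, we obtain
\begin{equation}\label{eq:track}
|b_n-T(x-n,m,a)|\le H_k+4\qquad(0\le n\le x).
\end{equation}

Let $G(z)=T(z,1-z,\alpha)$ for $z\in[0,1)$. This function is non-decreasing, and \eqref{eq:track} at $n=0$ says that $G(x/k)=\beta+O(\log k/k)$. By \eqref{eq:cases}, $G(z)=z$ if $\alpha\ge1$. If $\alpha<1$, then
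\[
G(z)=\frac{\alpha z}{1-z}\ \text{ for }z\le\frac{1-\alpha}2,\qquad
G(z)=\alpha-\frac{(1+\alpha-2z)^2}{4(1-z)}\ \text{ for }\frac{1-\alpha}2\le z\le\frac{1+\alpha}2 .
\]
Solving $G(z)=\beta$ in these ranges gives $z=\xi$.

If $\alpha>\beta$, then $G(\xi)<\alpha$, so $\rho>0$ there and the slope of $G$ is bounded away from zero near $\xi$. Hence $x=\xi k+O(\log k)$. If $\alpha=\beta$, then $U_1+U_2=k+a+O(1)$ by Theorem~\ref{thm:revenue}, and $|U_1-U_2|\le1$. Hence $x=(1+\beta)k/2+O(1)=\xi k+O(1)$.

Finally, by \eqref{eq:track} and \eqref{eq:int}, the first $n$ prices add up to
\[
b_0-b_n=k\int_0^{n/k}\rho(x-sk,m,a)\,ds+O(\log k).
\]
Since $x=\xi k+O(\log k)$ and $1+\alpha-2\xi\ge0$, the integrand equals $\Pi(s)+O(\log k/k)$, uniformly in $s$. The bound on the last $m$ prices is Theorem~\ref{thm:main}(2). \qed

\end{document}
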